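\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}

\newtheorem{thm}{Theorem}[section]
\newtheorem{Def}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{cl}{Claim}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\m}{\mathbf{m}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\oH}{\overline{H}}
\newcommand{\uH}{\underline{H}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\title{On G\'acs' quantum algorithmic entropy in infinite dimension:\\
universality holds exactly for powers below one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takisaka showed, under an additional assumption, that an infinite dimensional Hilbert space carries a universal lower-semicomputable semi-density operator. We determine what holds without the assumption. There is one such operator $\mu$ for which $\mu^\alpha$ dominates $\rho^\alpha$ up to a constant factor, for every lower-semicomputable semi-density operator $\rho$ and every $0<\alpha<1$. Hence G\'acs' upper entropy is well defined up to an additive constant. For $\alpha=1$ no operator of the class has this property, so the assumption is false. For the lower entropy we characterize the computable nondecreasing error terms with which invariance holds. At entropy $h$, an error $2\log h+O(\log\log h)$ is possible and an error $2\log h+O(1)$ is not.
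\end{abstract}

\section{Preliminaries}

Classical algorithmic entropy rests on Levin's theorem that one lower-semicomputable semimeasure dominates all the others. G\'acs [1] carried this idea over to finite dimensional quantum systems. A semi-density operator $\rho$ gives a state $\psi$ two entropies,
\[
\oH_\rho(\psi)=-\braket{\psi|(\log\rho)\psi},\qquad \uH_\rho(\psi)=-\log\braket{\psi|\rho\psi},
\]
and quantum algorithmic entropy is obtained by taking $\rho$ universal. Here a lower-semicomputable semi-density operator $\nu$ is \emph{universal} if every other one satisfies $\rho\le c_\rho\nu$ for some constant $c_\rho$.

In infinite dimension the existence of such an operator is delicate. Tadaki [2] constructed a universal semi-POVM for a class defined through almost increasing sequences of finite matrices. Takisaka [3] allowed arbitrary computable increasing sequences of bounded operators, converging weakly. His main result [3, Proposition 3.9] is that a universal operator exists, provided that each operator in his class also has an approximation of Tadaki's kind. He conjectured that this proviso always holds [3, Conjecture 3.8], and asked whether the class can be enumerated effectively [3, Problem 3.7]. Benatti, Khabbazi Oskouei and Shafiei Deh Abad [4] used a third definition, by ``quasi-increasing'' sequences, and stated that it admits a universal operator; see also [5, Theorem 3.1.6] and [6, Section 4].

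To treat these definitions together, we call $\rho$ \emph{weakly lower-semicomputable} if its quadratic form is lower-semicomputable on finitely supported rational vectors. We write $K(\rho)$ for the least prefix complexity of a program witnessing this. Our candidate is given by G\'acs' own formula
\begin{equation}\label{mu}
\mu=\sum_A \m(A)\,A ,
\end{equation}
where $\m$ is the universal semimeasure and $A$ runs through the finite rational density matrices of all sizes. It is lower-semicomputable in Takisaka's sense. Our first theorem needs no additional assumption.

\begin{thm}\label{A}
For every $0<\alpha<1$ there is a constant $C_\alpha$ such that every weakly lower-semicomputable semi-density operator $\rho$ satisfies
\[
\rho^\alpha\le C_\alpha\,2^{\alpha K(\rho)}\mu^\alpha .
\]
Consequently $\oH_\mu(\psi)\le \oH_\rho(\psi)+K(\rho)+O(1)$ for all states $\psi$, with an absolute constant.
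\end{thm}

So the upper entropy, which is the one preferred by G\'acs, satisfies the invariance theorem. The range of $\alpha$ cannot be enlarged, whichever operator of the class is used in place of $\mu$.

\begin{thm}\label{B}
Let $\nu$ be a weakly lower-semicomputable semi-density operator. There is a vector $\xi$ with $\|\xi\|\le1$, whose coordinates form a computable sequence of rationals, such that $\proj{\xi}\le c\nu$ holds for no constant $c$. In particular, there is no universal operator in the sense of {\rm[3]}.
\end{thm}

This refutes Takisaka's conjecture and answers his problem negatively. It also shows that the existence statement in [4--6] is incorrect as stated; we explain this in section 3.3. It does not concern the finite dimensional setting of [1].

By theorem \ref{B}, no operator of the class minimizes the lower entropy up to a constant. The last theorem measures the loss.

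\begin{thm}\label{Cthm}
Let $F:\{0,1,2,\dots\}\to\{1,2,\dots\}$ be computable and nondecreasing. Call a lower-semicomputable semi-density operator $\nu$ {\rm $F$-optimal} if for every lower-semicomputable semi-density operator $\rho$ there is a constant $c$ such that
\[
\uH_\nu(\psi)\le \uH_\rho(\psi)+\log F\bigl(\lceil \uH_\rho(\psi)\rceil\bigr)+c
\]
for all states $\psi$ with $\uH_\rho(\psi)<\infty$. An $F$-optimal operator exists if and only if
$\sum_{h}h/F(h)<\infty$.
In that case $\mu$ is $F$-optimal.
\end{thm}

For example, $F(h)$ of order $h^2\log^2h$ is possible, while $F(h)$ of order $h^2\log h$ is not.

The analytic background is the noncommutative Doob inequality. Junge [7] proved it for $p>1$. Junge and Xu [8] showed, using triangular truncation, that for $p=1$ it fails on $n\times n$ matrices by a factor of order $\log^2n$. Those results concern a majorant of a sequence given in advance, whereas here the majorant is enumerated while the sequence is being revealed. We borrow three classical tools: Macaev's theorem on triangular truncation [9], the dyadic chaining of Rademacher and Menshov [10], and Petermichl's dyadic shift [11].

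Section 2 collects the classical facts that we need. In section 3 we compare the definitions and prove the three theorems in order. Section 4 discusses what remains. For background we refer to Li and Vit\'anyi [12] and Bhatia [13].

\section{Classical notions}

Throughout, $\log$ has base 2, and $C$ denotes a constant that may change from line to line and depends only on the reference machine.

\subsection{Prefix complexity and semimeasures}

Finite objects are identified with their codes. A real function on finite objects is \emph{lower-semicomputable} if it is the pointwise limit of a computable nondecreasing sequence of rational functions. A \emph{semimeasure} is a nonnegative function whose sum is at most 1. Let $K$ be prefix complexity and put $\m(x)=2^{-K(x)}$. By Levin's coding theorem, $\m$ is a lower-semicomputable semimeasure which dominates every other one up to a constant factor. If $z$ is obtained from $x$ and $y$ by a fixed algorithm, then $K(z)\le K(x)+K(y)+O(1)$. See [12] for these facts.

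\subsection{Matrix inequalities}

The functions $\log x$, $x^\alpha$ for $0<\alpha\le1$, and
\[
f(x)=\frac{x}{1+x}
\]
are operator monotone [13, Chapter V]. The letter $f$ always denotes this function. We write $\|\cdot\|_r$ for the Schatten norm and $P_s$ for the projection onto the first $s$ coordinates, with $P_0=0$.

The next lemma is a case of Macaev's theorem [9]. We include the standard proof by squaring, which goes back to Cotlar and to Gohberg and Krein.

\begin{lem}\label{trunc}
Let $v_1,\dots,v_N\in\C^n$ be orthonormal and let $s_1,\dots,s_N\le n$. The matrix $T$ with columns $P_{s_j}v_j$ satisfies $\|T\|_r\le rN^{1/r}$ for $r=2,4,8,\dots$
\end{lem}

\begin{proof}
Let $Z=X+\mathrm iY$ be strictly upper triangular, with $X,Y$ hermitian. We show that $\|Y\|_r\le(r-1)\|X\|_r$. Applied to $\mathrm iZ$, this also gives the inequality with $X$ and $Y$ exchanged. For $r=2$ it follows from $\Tr Z^2=0$. Suppose it holds for $r$. The matrix $Z^2=(X^2-Y^2)+\mathrm i(XY+YX)$ is strictly upper triangular, so
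\[
\|Y\|_{2r}^2\le\|X\|_{2r}^2+\|X^2-Y^2\|_r\le\|X\|_{2r}^2+2(r-1)\|X\|_{2r}\|Y\|_{2r}.
\]
This yields $\|Y\|_{2r}\le(2r-1)\|X\|_{2r}$ and completes the induction. Hence $\|Z\|_r\le\frac r2\|Z+Z^*\|_r$.

Let $V$ have columns $v_j$, and consider $M=\left(\begin{smallmatrix}0&V\\V^*&0\end{smallmatrix}\right)$ on $\C^n\oplus\C^N$. Order the basis so that the $l$-th vector of $\C^n$ precedes the $j$-th vector of $\C^N$ exactly when $l\le s_j$. Let $Z$ be the strictly upper triangular part of $M$ in this order. Then $M=Z+Z^*$, and $T$ is a corner of $Z$. Since $\|M\|_r=(2N)^{1/r}$, the lemma follows.
\end{proof}

\section{Universality of lower-semicomputable operators}

\subsection{Definitions and some properties}

Let $\mathcal H=\bigoplus_{n\ge0}(\C^2)^{\otimes n}$, and number its computational basis $\ket1,\ket2,\dots$ We identify $\C^s$ with $P_s\mathcal H$ and extend operators on $\C^s$ by zero. A \emph{state} is a unit vector, and we abbreviate $A[v]=\braket{v|Av}$. A \emph{semi-density operator} is a positive operator of trace at most 1. The entropies $\oH_\rho$ and $\uH_\rho$ take values in $[0,\infty]$, the first being defined by the spectral theorem.

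A vector or an operator is \emph{elementary} if it has finitely many nonzero entries, all in $\C_q=\mathbb Q+\mathrm i\mathbb Q$. Positivity of an elementary operator is decidable.

\begin{Def}
A semi-density operator $\rho$ is {\rm lower-semicomputable [3]} if it is the limit, in the weak operator topology, of bounded hermitian operators $\rho_1\le\rho_2\le\cdots$ such that $(t,l,l')\mapsto\braket{l|\rho_tl'}$ is a computable function into $\C_q$. Such a sequence is a {\rm lower-approximation} of $\rho$.

It is {\rm weakly lower-semicomputable} if $v\mapsto\rho[v]$ is lower-semicomputable on elementary vectors. A {\rm program for $\rho$} is a program that approximates this function from below, and $K(\rho)$ is the least prefix complexity of such a program.
\end{Def}

The first notion clearly implies the second. In [4--6], $\rho$ is required to be the trace norm limit of a computable sequence of elementary semi-density operators $T_s$ on $\C^{n_s}$, where $n_s$ increases computably to infinity and $T_s\le P_{n_s}T_{s+1}P_{n_s}$. This also implies weak lower-semicomputability, because $T_s[v]$ is nondecreasing once $v\in\C^{n_s}$.

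The operator $\mu$ of (\ref{mu}) is a semi-density operator, and it has a lower-approximation by positive elementary operators. It dominates the operators with such approximations by the usual argument; compare [1, Theorem 2] and [2, 3].

\begin{lem}\label{list}
Suppose that a program $p$ lists finitely or infinitely many positive elementary operators whose sum $\tau$ has trace at most 1. Then $\tau\le C2^{K(p)}\mu$.
\end{lem}

\begin{proof}
Run an arbitrary program $p$. Discard each output which is not a nonzero positive elementary operator, or which would raise the total trace above 1. For an elementary density operator $A$, let $w_p(A)$ be the total trace of the retained multiples of $A$. Then $\sum_p\m(p)w_p$ is a lower-semicomputable semimeasure, so $\m(p)w_p(A)\le C\m(A)$. Multiply by $A$ and sum over $A$.
\end{proof}

As in [2, 3], it helps to mix with a fixed density operator. Put
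\[
\hat\rho=\tfrac12\Bigl(\rho+\sum_l2^{-l}\proj l\Bigr),\qquad\text{so that }\rho\le2\hat\rho .
\]

\begin{prop}\label{normal}
Let $\rho$ be a weakly lower-semicomputable semi-density operator.
\begin{enumerate}
\item From a program for $\rho$ one can compute elementary positive definite operators $A_s$ on $\C^s$, $s\ge1$, with
\[
A_s\le P_sA_{s+1}P_s\le P_s\hat\rho P_s,\qquad \Tr A_s<1,\qquad\|A_s-\hat\rho\|\to0 .
\]
\item The operator $\hat\rho$ has a lower-approximation consisting of positive operators.
\end{enumerate}
\end{prop}

\begin{proof}
1. Let $\mathcal A_s$ be the set of elementary $A$ on $\C^s$ such that both $A$ and $P_s\hat\rho P_s-A$ are positive definite on $\C^s$. It contains operators arbitrarily close to $P_s\hat\rho P_s$.

This set is recursively enumerable, uniformly in $s$. Indeed, let $A\le I$ be elementary and positive definite on $\C^s$. The function $(\hat\rho-A)[v]$ is 2-Lipschitz on the unit sphere of $\C^s$. For each $d$ compute a finite $1/d$-net of this sphere consisting of elementary unit vectors. Then $A\in\mathcal A_s$ if and only if, for some $d$, the function exceeds $2/d$ on the whole net. This condition is semidecidable.

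Put $A_0=0$. Let $A_s$ be the first listed member of $\mathcal A_s$ such that $P_{s-1}A_sP_{s-1}\ge A_{s-1}$, and such that $P_dA_sP_d\ge A$ whenever $d\le s$ and $A$ is among the first $s$ listed members of $\mathcal A_d$. Every member close enough to $P_s\hat\rho P_s$ qualifies, so the search ends. The second condition gives $\Tr A_s\to\Tr\hat\rho$. Thus the positive operators $P_s\hat\rho P_s-A_s$ tend to 0 in norm. So does $P_s\hat\rho P_s-\hat\rho$, since $\hat\rho$ is compact.

2. Let $R_t:\C^{t+1}\to\C^t$ be the orthogonal projection for the inner product defined by $A_{t+1}$. Its matrix is elementary and computable. For $v\in\C^n$ and $n\ge t$ put $\Pi_tv=R_tR_{t+1}\cdots R_{n-1}v$. This does not depend on $n$, because $R_n$ fixes $\C^n$. Define $\rho_t[v]=A_t[\Pi_tv]$ on finitely supported vectors. Then
\[
0\le\rho_t[v]\le A_{t+1}[R_t\Pi_{t+1}v]\le A_{t+1}[\Pi_{t+1}v]=\rho_{t+1}[v].
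\]
For large $t$ we have $\rho_t[v]=A_t[v]$, which tends to $\hat\rho[v]$. Hence these forms extend to bounded operators with $0\le\rho_t\le\rho_{t+1}\le\hat\rho$, converging weakly to $\hat\rho$. Their entries are computable elements of $\C_q$.
\end{proof}

\subsection{Universality for powers below one}

The operators $A_s$ need not increase, so lemma \ref{list} does not apply to them. Instead, for each spectral scale we enumerate a subspace off which they are small. The next lemma bounds its dimension.

\begin{lem}\label{count}
Let $R\ge0$ act on $\C^n$ and let $k\ge1$ be an integer. Suppose that $v_1,\dots,v_N\in\C^n$ are orthonormal, that $s_1,\dots,s_N\le n$, and that $f(P_{s_j}RP_{s_j})[v_j]\ge2^{-k-1}$ for all $j$. Then
\[
N\le Ck^22^k\ln\det(I+R).
\]
\end{lem}

\begin{proof}
Put $L=\ln\det(I+R)$. Take the Cholesky factorization $I+R=U^*U$, where $U$ is upper triangular with positive diagonal entries $u_l$. Put $W=U^{-1}$ and $B=2I-W-W^*$. Since $WW^*=(I+R)^{-1}\le I$, we have $0\le B\le4I$. Also
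\[
\Tr B=2\sum_l(1-u_l^{-1})\le2\sum_l\ln u_l=L .
\]
Let $W_s=P_sWP_s$. By triangularity, the inverse of $P_s(I+R)P_s$ on $\C^s$ is $W_sW_s^*$. Using $(P_s-W_s)(P_s-W_s)^*\ge0$, we get
\[
f(P_sRP_s)=P_s-W_sW_s^*\le2P_s-W_s-W_s^*=P_sBP_s .
\]

Let $q$ be the power of two with $k<q\le2k$, and let $p=q/(q-1)\le1+1/k$. Then $\|B\|_p\le4^{1/q}L^{1/p}\le2L^{1/p}$. With $T$ as in lemma \ref{trunc}, H\"older's inequality gives
\[
2^{-k-1}N\le\sum_jB[P_{s_j}v_j]=\Tr(BTT^*)\le\|B\|_p\|T\|_{2q}^2\le8q^2L^{1/p}N^{1/q}.
\]
Hence $N\le(2^{k+4}q^2)^pL\le(2^{k+6}k^2)^{1+1/k}L\le Ck^22^kL$.
\end{proof}

\begin{proof}[Proof of theorem \ref{A}]
Let $A_s$ be given by proposition \ref{normal}. We use the following algorithm.

\medskip
\noindent{\bf Input} integers $i\ge0$ and $k\ge1$.
\begin{enumerate}
\item Let $V=\{0\}$ and $s=1$.
\item If some elementary $v\in\C^s\cap V^\perp$ satisfies $f(2^iA_s)[v]>2^{-k}\|v\|^2$, find one, replace $V$ by $V+\C v$, and repeat this step.
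\item Otherwise increase $s$ by one and return to step 2.
\end{enumerate}

Both $f(2^iA_s)$ and the projection onto $\C^s\cap V^\perp$ are elementary. So the test in step 2 is decidable, and elementary vectors are dense in $\C^s\cap V^\perp$. Since $V\subset\C^s$ at all times, $s$ tends to infinity. Let $V_{i,k}$ be the union of the successive spaces $V$.

If $v\perp V_{i,k}$, then $P_sv$ is orthogonal to the space $V$ held when the algorithm leaves $s$. Hence $f(2^iA_s)[v]=f(2^iA_s)[P_sv]\le2^{-k}\|v\|^2$. In the limit,
\begin{equation}\label{small}
f(2^i\hat\rho)[v]\le2^{-k}\|v\|^2\qquad(v\perp V_{i,k}).
\end{equation}

\begin{cl}
For every $k\ge1$ we have $\sum_{i\ge0}2^{-i}\dim V_{i,k}\le Ck^32^k$.
\end{cl}

Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $\hat\rho$. Fix $i$ and $k$, and let $G$ be the part of $2^i\hat\rho$ belonging to its eigenvalues greater than $2^{-k-1}$. Then $2^iA_s\le P_sGP_s+2^{-k-1}I$. Operator monotonicity and the scalar inequality $f(x+\varepsilon)\le f(x)+\varepsilon$ give
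\[
f(2^iA_s)\le f(P_sGP_s)+2^{-k-1}I .
\]
So any finite number of the vectors chosen in step 2, once normalized, satisfy the hypothesis of lemma \ref{count} with $R=P_nGP_n$ for large $n$. By the min-max principle, the eigenvalues of $R$ are at most those of $G$. Therefore
\[
\dim V_{i,k}\le Ck^22^kL_{i,k},\qquad L_{i,k}=\sum_{l:\ 2^i\lambda_l>2^{-k-1}}\ln(1+2^i\lambda_l).
\]
The contribution of $\lambda_l$ to $\sum_i2^{-i}L_{i,k}$ is $\lambda_l\sum_x x^{-1}\ln(1+x)$, where $x$ runs through the numbers $2^i\lambda_l>2^{-k-1}$. At most $k+1$ of these satisfy $x\le1$, and each of their terms is at most 1. The remaining terms are at most $x^{-1/2}$ each, so their sum is less than 4. Thus $\sum_i2^{-i}L_{i,k}\le k+5$, which proves the claim.

\medskip
Let $E_{i,k}$ be the projection onto $V_{i,1}+\dots+V_{i,k}$, and let $E_{i,0}=0$. By the claim, $\sum_i2^{-i}\Tr E_{i,k}\le Ck^32^k$. So the trace of
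\[
\tau=\sum_{i\ge0}\sum_{k\ge1}2^{-i-k}k^{-5}E_{i,k}
\]
is bounded by an absolute constant. Run all the algorithms in parallel. Whenever $V_{i,1}+\dots+V_{i,k}$ grows, its projection grows by an elementary projection, which we can compute. Lemma \ref{list}, applied to a fixed rational multiple of $\tau$, now gives $\tau\le\gamma\mu$ with $\gamma=C2^{K(\rho)}$. In particular $E_{i,k}\le2^{i+k}k^5\gamma\mu$, and so
\begin{equation}\label{Ebound}
E_{i,k}=2f(E_{i,k})\le2f(2^{i+k}k^5\gamma\mu).
\end{equation}

For any $v\in\mathcal H$ write $v=\sum_{k=1}^d(E_{i,k}-E_{i,k-1})v+(I-E_{i,d})v$. Apply $f\le1$ to the first term and (\ref{small}) to the others, and let $d\to\infty$. The triangle inequality gives
\[
f(2^i\hat\rho)[v]^{1/2}\le\sum_{k\ge1}2^{-(k-1)/2}\|E_{i,k}v\| .
\]
By the Cauchy--Schwarz inequality and (\ref{Ebound}),
\begin{equation}\label{master}
f(2^i\hat\rho)\le4\sum_{k\ge1}k^22^{-k}E_{i,k}\le8\sum_{k\ge1}k^22^{-k}f(2^i\cdot2^kk^5\gamma\mu).
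\end{equation}

Put $\phi(x)=\sum_{i\ge0}2^{-\alpha i}f(2^ix)$. Since $f(x)\le\min(1,x)$, summing two geometric series gives $\phi(x)\le c_\alpha x^\alpha$ for all $x\ge0$. For $0<x\le1$, the term with $1\le2^ix<2$ shows that $\phi(x)\ge x^\alpha/4$. Multiplying (\ref{master}) by $2^{-\alpha i}$ and summing over $i$, we obtain
\[
\hat\rho^{\,\alpha}\le4\phi(\hat\rho)\le32c_\alpha\Bigl(\sum_{k\ge1}k^{2+5\alpha}2^{-(1-\alpha)k}\Bigr)\gamma^\alpha\mu^\alpha .
\]
The series converges because $\alpha<1$. As $\rho^\alpha\le(2\hat\rho)^\alpha$, the first assertion follows.

For the second, we have $\rho^{1/2}\le c\mu^{1/2}$ with $c=C2^{K(\rho)/2}\ge1$. For $\delta>0$ this gives
\[
\log(\rho^{1/2}+\delta I)\le(\log c)I+\log(\mu^{1/2}+\delta I).
\]
Evaluate at $\psi$ and let $\delta\downarrow0$. By monotone convergence, $\oH_\mu(\psi)\le\oH_\rho(\psi)+2\log c$.
\end{proof}

In [3, Proposition 3.10] the following statement is derived from the existence of a universal operator. The argument, which is due to G\'acs, now works for $\mu$ without that hypothesis.

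\begin{cor}
Let $\psi_1,\psi_2,\dots$ be an orthonormal system with uniformly computable coordinates. Then both $\oH_\mu(\psi_n)$ and $\uH_\mu(\psi_n)$ equal $K(n)+O(1)$.
\end{cor}

\begin{proof}
The function $n\mapsto\mu[\psi_n]=\sum_A\m(A)A[\psi_n]$ is a lower-semicomputable semimeasure, so $K(n)\le\uH_\mu(\psi_n)+O(1)$. Jensen's inequality gives $\uH_\mu\le\oH_\mu$. Finally, $\rho=\sum_n\m(n)\proj{\psi_n}$ is weakly lower-semicomputable and $\oH_\rho(\psi_n)=K(n)$. Apply theorem \ref{A} to $\rho$.
\end{proof}

\subsection{No operator is universal}

We prove a quantitative statement, which also serves for theorem \ref{Cthm}. We add small coordinates to $\xi$ one at a time. After each of them we write zeros until $\nu$ has caught up. We then choose the sign of the next coordinate against the entries that $\nu$ has already announced.

\begin{prop}\label{diag}
Let $\nu$ be a weakly lower-semicomputable semi-density operator, and let $F_1,F_2,\dots$ be a computable sequence of positive integers with $\sum_j4^j/F_j=\infty$. There is a vector $\xi$ with $\|\xi\|\le1$, whose coordinates form a computable sequence of rationals, such that no integer $e\ge1$ satisfies
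\begin{equation}\label{req}
\proj\xi\le eF_j\,\nu+2^{-2^j}I\qquad\text{for all }j .
\end{equation}
\end{prop}

\begin{proof}
Since $\nu\le2\hat\nu$, we may replace $\nu$ by $\hat\nu$. By proposition \ref{normal}, $\nu$ then has a lower-approximation with $0\le\nu_t\le\nu$. Relabel the basis computably as $\ket{e,t}$, with $e,t\ge1$. We use the coordinates with first index $e$, called column $e$, to defeat (\ref{req}) for that $e$.

\medskip
\noindent\emph{Parameters.} Fix $e$, and put
\[
b_j=eF_j,\qquad\beta_j=2^j/b_j,\qquad\eta_j=2\cdot2^{-2^j}.
\]
Compute a finite interval $J=\{e+4,\dots,j_1\}$ with
\begin{equation}\label{S}
S=\sum_{j\in J}4^j/b_j>4^{e+6}.
\end{equation}
Let $n=2^{2^{j_1}}$ and $a=2^{-e}/\sqrt n$. Note that $a$ is rational.

The \emph{intervals of level $k$} are the $2^k$ consecutive blocks of length $n2^{-k}$ in $\{1,\dots,n\}$. For $j\in J$, let $\mathcal D_j$ consist of the intervals whose level satisfies $2^{j-2}\le k<2^{j-1}$. For such an interval $\Delta$, let $h_\Delta$ and $g_\Delta$ vanish outside $\Delta$ and take on its four quarters the values
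\[
h_\Delta:\ |\Delta|^{-1/2}(1,1,-1,-1),\qquad g_\Delta:\ |\Delta|^{-1/2}(-1,1,1,-1).
\]
The $h_\Delta$ are Haar functions, so they are orthonormal. Each $g_\Delta$ is the normalized difference of the Haar functions of the two halves of $\Delta$, so the $g_\Delta$ are orthonormal too. The map $h_\Delta\mapsto g_\Delta$ is the dyadic shift of [11]. Define rational $n\times n$ matrices
\[
T_j(s,i)=\sum_{\Delta\in\mathcal D_j}g_\Delta(s)h_\Delta(i).
\]

We need two facts about them. If $|\Delta|=4d$, the partial sums of $|\Delta|^{1/2}h_\Delta$ along $\Delta$ are $\min(r,4d-r)$ for $r=1,\dots,4d$. These add up to $3d^2$ on the two middle quarters and to $d^2$ on the two outer ones. Hence $\sum_s\sum_{i\le s}g_\Delta(s)h_\Delta(i)=|\Delta|/8$. As $\mathcal D_j$ has $2^{j-2}$ levels,
\begin{equation}\label{T1}
\sum_{s}\sum_{i\le s}T_j(s,i)=2^{j-2}\,n/8 .
\end{equation}
Next, level $k$ contributes to each row of $T_j$ a vector of norm $(2^k/n)^{1/2}$. For $k<2^{j-1}$ and $j\ge e+4$ we have $2^k\eta_j\le2^{-2^{j-1}}\le2^{-2e-8}$. So for every $s$,
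\begin{equation}\label{T2}
\sqrt{\eta_j}\,\Bigl(\sum_iT_j(s,i)^2\Bigr)^{1/2}\le2^{j-2}\,2^{-e-4}/\sqrt n .
\end{equation}

\medskip
\noindent\emph{Construction.} The following algorithm chooses orthonormal vectors $w_1,w_2,\dots$ of the form $\pm\ket{e,t}$. We write $Q_s$ for the projection onto the span of $w_1,\dots,w_s$, and $\xi_s=a(w_1+\dots+w_s)$.

\medskip
\noindent{\bf Input} $e\ge1$.
\begin{enumerate}
\item Let $s=t=1$ and $w_1=\ket{e,1}$. Give $\xi$ the coordinate $a$ at $\ket{e,1}$.
\item Put $G_j=Q_s(b_j\nu_t+\eta_jI)Q_s$, and test whether $\proj{\xi_s}\le G_j$ for all $j\in J$. If not, give $\xi$ the coordinate 0 at $\ket{e,t+1}$, increase $t$ by one, and repeat this step.
\item For each $j\in J$ solve $G_jz_j=\xi_s$ with $z_j\in Q_s\mathcal H$, and record $y^j_s=b_j\nu_tz_j$. If $s=n$, set the rest of the column to 0 and stop.
\item Choose the sign of $w_{s+1}=\pm\ket{e,t+1}$ so that
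\[
\re\sum_{j\in J}\beta_j\sum_{r\le s}T_j(r,s+1)\braket{w_{s+1}|y^j_r}\ge0 .
\]
Give $\xi$ the coordinate $\pm a$ at $\ket{e,t+1}$, with the same sign. Increase $s$ and $t$ by one and return to step 2.
\end{enumerate}

Each $z_j$ is elementary, so every coordinate of $y_s^j$ can be computed exactly. Thus each step is a finite rational computation, and the coordinates of $\xi$ form a computable sequence of rationals. Column $e$ has squared norm at most $na^2=4^{-e}$, so $\|\xi\|\le1$.

Suppose that (\ref{req}) holds for $e$. Since $Q_s\xi=\xi_s$, we get
\[
\proj{\xi_s}\le Q_s\bigl(b_j\nu+\tfrac12\eta_jI\bigr)Q_s .
\]
For fixed $s$, $Q_s\nu_tQ_s$ tends to $Q_s\nu Q_s$ in norm. So the test in step 2 is always passed eventually, and the algorithm stops with $s=n$. We reach a contradiction by estimating
\[
Z=\re\sum_{j\in J}\beta_j\sum_{s,i=1}^nT_j(s,i)\braket{w_i|y_s^j}
\]
from both sides.

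In step 3 we have $G_j[z_j]^2=|\braket{z_j|\xi_s}|^2\le G_j[z_j]$. Therefore
\begin{equation}\label{z}
b_j\nu_t[z_j]+\eta_j\|z_j\|^2=G_j[z_j]\le1 .
\end{equation}

\medskip
\noindent\emph{Lower estimate.} By step 4, the terms of $Z$ with $s<i$ have a nonnegative sum. For the other terms, note that $Q_sy_s^j=\xi_s-\eta_jz_j$. By (\ref{z}), this gives
\[
\sum_{i\le s}\bigl|\braket{w_i|y_s^j}-a\bigr|^2\le\eta_j .
\]
Using (\ref{T1}), (\ref{T2}) and the Cauchy--Schwarz inequality in each of the $n$ rows, we obtain
\[
Z\ge\sum_{j\in J}\beta_j2^{j-2}\Bigl(\frac{an}8-2^{-e-4}\sqrt n\Bigr)=2^{-e-6}\sqrt n\,S .
\]

\medskip
\noindent\emph{Upper estimate.} Since $0\le\nu_t\le\nu$, inequality (\ref{z}) shows that every $v\in\mathcal H$ satisfies
\[
|\braket{v|y_s^j}|^2\le b_j^2\,\nu_t[v]\,\nu_t[z_j]\le b_j\|\nu^{1/2}v\|^2 .
\]
By the Riesz representation theorem, $y_s^j=\nu^{1/2}u_s^j$ for some $u_s^j$ with $\|u_s^j\|^2\le b_j$. Put $x_i=\nu^{1/2}w_i$, so that $\sum_i\|x_i\|^2\le\Tr\nu\le1$. For $\Delta\in\mathcal D_j$ put
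\[
x_\Delta=\sum_ih_\Delta(i)x_i,\qquad u_\Delta=\sum_sg_\Delta(s)u_s^j .
\]
The families $\mathcal D_j$ are disjoint. So Bessel's inequality gives $\sum_j\sum_{\Delta\in\mathcal D_j}\|x_\Delta\|^2\le1$, and it gives $\sum_{\Delta\in\mathcal D_j}\|u_\Delta\|^2\le nb_j$ for each $j$. Hence
\[
Z=\re\sum_{j\in J}\sum_{\Delta\in\mathcal D_j}\beta_j\braket{x_\Delta|u_\Delta}\le\Bigl(n\sum_{j\in J}\beta_j^2b_j\Bigr)^{1/2}=\sqrt{nS}.
\]
The two estimates give $S\le4^{e+6}$, contrary to (\ref{S}).
\end{proof}

\begin{proof}[Proof of theorem \ref{B}]
Apply proposition \ref{diag} with $F_j=1$. An inequality $\proj\xi\le c\nu$ would imply (\ref{req}) for any $e\ge c$. The operator $\proj\xi$ is lower-semicomputable, because the constant sequence is a lower-approximation of it.
\end{proof}

\begin{cor}
\begin{enumerate}
\item Let $\alpha>0$. A lower-semicomputable semi-density operator $\nu$ with $\rho^\alpha\le c_\rho\nu^\alpha$ for all lower-semicomputable semi-density operators $\rho$ exists if and only if $\alpha<1$.
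\item Conjecture 3.8 of {\rm[3]} is false.
\item There is no effective list of lower-approximations whose limits are exactly the lower-semicomputable semi-density operators.
\end{enumerate}
\end{cor}

\begin{proof}
1. For $\alpha<1$ use theorem \ref{A}. For $\alpha\ge1$, such a $\nu$ would be universal, since $x^{1/\alpha}$ is operator monotone.

2. By [3, Proposition 3.9], the conjecture implies that a universal operator exists.

3. Let $\rho^{(1)},\rho^{(2)},\dots$ be the limits of such a list. The functions $\rho^{(n)}[v]$ are nonnegative and uniformly lower-semicomputable. So $\sum_n2^{-n}\rho^{(n)}$ is weakly lower-semicomputable. It dominates every $\rho^{(n)}$, which contradicts theorem \ref{B}.
\end{proof}

\begin{rem}
The operator $\proj\xi$ also belongs to the class of [4--6]: take $T_s=P_{n_s}\proj\xi P_{n_s}$. Every member of that class is weakly lower-semicomputable, so by theorem \ref{B} no member dominates all the others. The proof of [5, Theorem 3.1.6] forms a weighted sum of all members and asserts that the sum is again a member. It is this assertion that fails. The sum does dominate the class, so arguments that use only the domination are unaffected.
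\end{rem}

\subsection{The loss in the lower entropy}

The matching upper bound comes from Rademacher--Menshov chaining, with the trace playing the role of time.

\begin{prop}\label{chain}
Let $\rho$ be a weakly lower-semicomputable semi-density operator, and let $\psi$ be a state with $h=\uH_\rho(\psi)<\infty$. Put $j=\lceil\log(h+4)\rceil$. Then
\[
\uH_\mu(\psi)\le h+2j+K(j)+K(\rho)+O(1).
\]
\end{prop}

\begin{proof}
Take $A_s$ from proposition \ref{normal}, with $A_0=0$. The numbers $\theta_s=\Tr A_s$ are nondecreasing and lie in $[0,1)$. For $s\le t$ put
\[
D_{s,t}=(P_sA_tP_s-A_s)+(I-P_s)A_t(I-P_s).
\]
Both summands are positive and elementary, and $\Tr D_{s,t}=\theta_t-\theta_s$. Splitting $v$ as $P_sv+(I-P_s)v$ gives
\begin{equation}\label{step}
A_t[v]^{1/2}\le A_s[v]^{1/2}+\bigl(2D_{s,t}[v]\bigr)^{1/2}.
\end{equation}

Let $\pi_k(s)$ be the least $t\ge0$ with $\lfloor2^k\theta_t\rfloor=\lfloor2^k\theta_s\rfloor$. Then
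\[
0=\pi_0(s)\le\pi_1(s)\le\dots\le s,\qquad\pi_{k-1}(\pi_k(s))=\pi_{k-1}(s),\qquad\theta_s-\theta_{\pi_k(s)}<2^{-k}.
\]
The range of $\pi_k$ has at most $2^k$ elements and can be listed. For $k\ge1$, let $\tau_k$ be the sum of $D_{\pi_{k-1}(t),t}$ over all $t$ in this range. Then $\Tr\tau_k\le2$.

Put $d=2^j$, and apply (\ref{step}) along $\pi_0(s),\dots,\pi_d(s),s$. This gives
\[
A_s[\psi]^{1/2}\le\sum_{k=1}^d\bigl(2\tau_k[\psi]\bigr)^{1/2}+2^{(1-d)/2}.
\]
Squaring and letting $s\to\infty$, we obtain
\[
2^{-h}=\rho[\psi]\le2\hat\rho[\psi]\le8d\sum_{k=1}^d\tau_k[\psi]+2^{3-d}.
\]
The last term is at most $2^{-h-1}$, because $d\ge h+4$. By lemma \ref{list},
\[
\frac1{2d}\sum_{k=1}^d\tau_k\le C2^{K(j)+K(\rho)}\mu .
\]
Hence $2^{-h}\le C4^j2^{K(j)+K(\rho)}\mu[\psi]$.
\end{proof}

\begin{proof}[Proof of theorem \ref{Cthm}]
Since $F$ is nondecreasing, grouping terms dyadically shows that $\sum_hh/F(h)$ and $\sum_j4^j/F(2^j)$ converge or diverge together.

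Suppose that they converge. The function $j\mapsto4^j/F(2^{j-2})$, $j\ge2$, is computable and summable. So the coding theorem gives $2j+K(j)\le\log F(2^{j-2})+O(1)$. In proposition \ref{chain} we have $2^{j-2}\le h$ if $h\ge4$, and $j\le3$ otherwise. Thus $\mu$ is $F$-optimal.

Suppose that they diverge and that $\nu$ is $F$-optimal. Take $\xi$ from proposition \ref{diag} with $F_j=F(2^j)$. Let $c$ be the constant for $\rho=\proj\xi$, and choose an integer $e\ge2^c$. Consider any state $\psi$ and any $j$. If $\uH_\rho(\psi)>2^j$, then $\rho[\psi]<2^{-2^j}$. Otherwise $F$-optimality gives $\rho[\psi]\le eF_j\,\nu[\psi]$. So (\ref{req}) holds for this $e$, a contradiction.
\end{proof}

\begin{rem}
If $\rho$ is weakly lower-semicomputable and $\Tr\rho$ is a computable real, then $\rho\le c\mu$ for some $c$. Indeed, compute $0=s_0<s_1<\cdots$ with $\Tr\hat\rho-\theta_{s_k}\le4^{-k}$. By (\ref{step}) and the Cauchy--Schwarz inequality, $\hat\rho\le4\sum_{k\ge0}2^kD_{s_k,s_{k+1}}$. The right side has trace at most 8, so lemma \ref{list} applies. In particular, for $\nu=\mu$ the vector $\xi$ of theorem \ref{B} has a noncomputable norm.
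\end{rem}

\section{Discussion and perspective}

In infinite dimension, G\'acs' two entropies behave differently. The upper entropy has a minimal version up to an additive constant, given by the operator (\ref{mu}). The lower entropy has none, and theorem \ref{Cthm} describes which computable nondecreasing losses can be achieved. These conclusions do not depend on the choice between the definitions of [3] and [4]. Our upper bounds cover all weakly lower-semicomputable operators, while $\mu$ and the counterexamples belong to both classes.

We have not tried to optimize the growth of $C_\alpha$ as $\alpha\to1$. It would also be interesting to characterize the operator monotone functions $\varphi$ for which $\varphi(\mu)$ dominates $\varphi(\rho)$ for every lower-semicomputable semi-density operator $\rho$.

\end{document}
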